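# Convergence time of the cavity algorithm for traffic diversion with weakly random link costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal routes on a network with blocked roads can be computed by message passing. We determine how many parallel sweeps this takes when the messages start from the bare link costs. Flows are integers and link costs are $w|I|^\gamma$ with $\gamma\ge2$. The weights $w$ are independent and weakly random, with a positive continuous density and light tails. Links are broken at random, and a positive fraction of the $N$ nodes are destinations. With probability tending to one, the time after which the algorithm is exact on every link is $\Theta(\log N)$ on random regular graphs, and $N^{1/2}$ up to logarithms on the square lattice. With a single destination, $M$ vehicles, bounded degrees of at least three and comparable weights, at least order $M^{\gamma-1}$ sweeps are needed.

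## I. INTRODUCTION

When a road is closed, the best diversion may also move vehicles that never used it. Yeung and Saad [1] modeled coordinated routing as an integer flow with a convex congestion cost, and derived a message-passing algorithm from the cavity method. Tai and Yeung [2] adapted it to networks with broken links, and studied random regular graphs and square lattices. Such an algorithm is useful only if it finishes quickly. On the basis of simulations, Ref. [1] describes it as linearly scalable.

The rigorous bounds are much weaker. Gamarnik, Shah and Wei [3] proved convergence for minimum-cost flows with a unique optimum, in a time inversely proportional to the cost of the cheapest residual cycle. For random linear costs, Brunsch *et al.* [4] deduced a bound of order $N^3$ on sparse graphs. They also gave examples with many short cycles that need order $N$ iterations. For random assignment, a bounded number of iterations gets most links right [5]. Correlation decay has been proved for continuous flows on expanders [6] and for some matching problems [7]. Results of the latter kinds do not give exact convergence on all links. After order $\log N$ sweeps the messages have circled the loops of a random graph, and one nearly tied loop could delay them.

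In this paper we find the convergence time $\tau$ on both topologies studied in Ref. [2]. We assume $\gamma\ge2$, the weakly random weights of Sec. II, a positive density of destinations, and parallel updates starting from the bare link costs.

- On random regular graphs, $\tau=\Theta(\log N)$ (Theorem 1). This proves linear scalability, counted in message updates, up to a necessary logarithm.
- On the square lattice, $\tau=N^{1/2}$ up to logarithms (Theorem 2). The exponent is $1/2$ because one nearly tied loop cannot stall the algorithm, whereas two can.

With a single destination, the same algorithm is provably slow (Theorem 3).

Several tools are borrowed. Computation trees are used as in Refs. [3,4]. Conditioning on an optimal basis goes back to Dyer, Frieze and McDiarmid [8], and Lemma 3 is related to the spanning-tree tiling in Ref. [9]. We also use Wilson's algorithm [10], Kesten's percolation count of connected sets [11], and switchings of regular graphs [12]. The slow configuration on the lattice resembles a price war in Bertsekas's auction algorithm [13].

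## II. MODEL

### A. The optimized network

Let $G$ be a finite simple graph with $N$ nodes and degrees at most $k$, where $k\ge3$. A set $\mathcal D$ of nodes are destinations, and node $x$ holds $\Lambda_x\in\{0,\dots,L\}$ vehicles. A vehicle may go to any destination. An integer flow $I_{xy}=-I_{yx}$ is feasible if $\sum_yI_{xy}=\Lambda_x$ for all $x\notin\mathcal D$. The optimal flow minimizes

$$\mathcal H(I)=\sum_e w_e|I_e|^\gamma ,\qquad\gamma\ge2 .\tag{1}$$

Components without a destination are discarded.

Each node is a destination independently with probability $\kappa\in(0,1)$. The weights are independent, with a common density $p$ that is continuous and positive on $(0,\infty)$ and zero elsewhere. We assume

$$p(w)\le C_0\min(w,e^{-w/C_0}),\qquad \Pr(w\notin[\tfrac12,2])\le p_0 .\tag{W}$$

Here $C_0$ is arbitrary, and $p_0>0$ is fixed in the proofs and depends only on $k,\gamma,\kappa$. Every Gamma distribution with mean one and sufficiently small variance qualifies. The weights break ties, as the small biases in Ref. [1] do.

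### B. Networks with broken links

The intact network $G_0$ is either a uniformly random $k$-regular graph or the $\sqrt N\times\sqrt N$ square lattice. Each link is broken independently with probability $b\in[0,1)$, and $G$ consists of the working links. Each node holds one vehicle with probability $\rho\in(0,1)$, and none otherwise. All these choices are independent.

### C. The quantity of interest

The convergence time $\tau$ is the least number of sweeps from which onward every estimate on every link equals the optimal flow.

We write *whp* for "with probability tending to one as $N\to\infty$". Positive constants $c,C$ may change from line to line and depend only on the parameters above. The ball $B(x,r)$ has at most $k^{r+1}$ nodes.

## III. OPTIMIZATION ALGORITHM BY THE CAVITY APPROACH

### A. The algorithm

The messages start from $E^0_{x\to y}(I)=w_{xy}|I|^\gamma$, and those sent by destinations never change. In one sweep all the others are updated by

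$$E^{t+1}_{x\to y}(I)=w_{xy}|I|^\gamma+\min\Big\{\sum_{z\sim x,\,z\ne y}E^t_{z\to x}(I_z):\ \Lambda_x+\sum_zI_z=I\Big\}.\tag{2}$$

An *estimate* on the link $xy$ is any minimizer of $E^t_{x\to y}(I)+E^t_{y\to x}(-I)-w_{xy}|I|^\gamma$. This is the recursion of Ref. [1]. Writing $I=I^*+\Delta I$, with $I^*$ the flow before the blockage, gives the diversion recursion of Ref. [2] with no restriction on the range of $\Delta I$.

### B. Marginal costs

Put $g(i)=|i+1|^\gamma-|i|^\gamma$. Then $g(-i-1)=-g(i)$ and $g(i)-g(i-1)\ge2$. For $i\ge0$,

$$(i+1)^{\gamma-1}\le g(i)\le\gamma(i+1)^{\gamma-1}.$$

An *arc* is a link with a direction. Paths are directed and self-avoiding. Cycles are directed and have at least three nodes. Given a flow $I$, the *cost* of the arc $x\to y$ is $w_{xy}g(I_{xy})$.

A *potential* is a function $\phi$ that vanishes on $\mathcal D$ and satisfies, on every link,

$$w_{xy}\,g(I_{xy}-1)\le\phi_x-\phi_y\le w_{xy}\,g(I_{xy}).\tag{3}$$

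A feasible flow is optimal if and only if it has a potential [14]. The *slack* of an arc is $w_{xy}g(I_{xy})-\phi_x+\phi_y\ge0$, and the slack of a walk is the sum over its arcs. The slacks of the two arcs of a link add up to at least $2w$.

From now on $I$ is optimal. Let $h_x$ be the least cost of a path from $x$ to $\mathcal D$. This is a potential, and slacks refer to it unless stated otherwise. By (3), if $h_x\ge h_y$ then $I_{xy}\ge0$ and

$$w_{xy}I_{xy}^{\gamma-1}\le h_x-h_y\le\gamma w_{xy}(I_{xy}+1)^{\gamma-1}.\tag{4}$$

Thus traffic runs downhill.

Every $x\notin\mathcal D$ has a neighbor $y$ with

$$h_x-h_y\ge w_{xy}.\tag{5}$$

Indeed, the first arc of a cheapest path from $x$ will do if its flow is nonnegative. Otherwise $x$ has an inflow, hence an outflow, and (4) applies. In particular, $h>0$ off $\mathcal D$.

For a fixed flow, the cost of a path or cycle is a linear form in the weights, with a nonzero coefficient on each of its links. So almost surely no cycle or nontrivial path has cost zero, and no two paths from one node have equal cost. It follows that $I$ is unique. Moreover, the arcs of zero slack form a forest $T$ directed toward $\mathcal D$, with exactly one arc leaving each $x\notin\mathcal D$ and none leaving $\mathcal D$. An arc outside $T$ is called a *jump*. Every cycle contains a jump and has positive slack.

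### C. The computation tree

Unroll the non-backtracking walks from both ends of a link $e$ to depth $t$, stopping at destinations. Copy the weights and loads onto the resulting tree. Its nodes at depth $t$ and its copies of destinations are *free*, meaning that they act as destinations.

By induction on (2), every estimate on $e$ at time $t$ is the central value of an optimal flow $\tilde I$ on this tree. Let $\tilde h\ge0$ be the corresponding potential. Lift $I$ and any potential $\phi$ of $I$ to the tree, and put

$$\Delta=\tilde I-I,\qquad\psi=\phi-\tilde h\le\phi .$$

An arc with $\Delta_{xy}\ge1$ is a *surplus* arc. Surplus is conserved at every node that is not free. If $s_{xy}$ is the slack for $\phi$, then (3) for the two flows gives

$$\psi_y-\psi_x\ \begin{cases}\ge s_{xy}+2w_{xy}(\Delta_{xy}-1),&\Delta_{xy}\ge1,\\ \le s_{xy},&\Delta_{xy}\le0 .\end{cases}\tag{6}$$

**Lemma 1.** *If an estimate on $e$ at time $t$ is wrong, then $e$ lies on a path of surplus arcs that starts at a free node and ends at depth $t$. Hence $G$ has a non-backtracking walk $x_0,\dots,x_{t+1}$ whose first $j$ arcs have slack at most $h_{x_j}$, for every $j$.*

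*Proof.* By conservation, $e$ lies on a surplus path between two free nodes. Take $\phi=h$. At the start of the path $\psi=h\ge0$. By (6), the slack accumulated up to a node $x$ is at most $\psi_x\le h_x$.

Suppose the path ended at a copy of a destination. Then it would have zero slack and would start where $h=0$, that is, at a destination. This is impossible, since arcs leaving destinations are jumps. Now project the part of the path from $e$ onward to $G$. ∎

**Lemma 2.** *Let $e=xz$ with $z\in\mathcal D$, and let $F$ be a feasible flow on the tree that vanishes on $e$. If $j\ge1$ is an estimate of $I_{xz}$, then some outward path from $x$ to a free node satisfies*

$$w_{xz}\,g(j-1)\le\sum_{y\to y'}w_{yy'}\,g(F_{yy'}-1).$$

*Proof.* The flow $F-\tilde I$ is positive on $z\to x$, so it is positive along an outward path from $x$ to a free node. By (3), $\tilde h_x$ is at most the right side and at least the left side. ∎

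## IV. ANALYTICAL SOLUTIONS

We now show that a long path has slack proportional to its length. In this section the loads are arbitrary numbers in $\{0,\dots,L\}$. The graph is arbitrary, except where the family $\mathcal A_\circ$ below is used. All constants are uniform in the graph and the loads.

### A. The law of the forest

For a link $e=xy$, let the *window* $\mathcal W_e$ be the set of $w>0$ for which (3) holds with $\phi=h$. Put

$$P_e=\int_{\mathcal W_e}p,\qquad r_{xy}=\frac{1}{|g(I_{xy})|\,P_e}\;p\!\left(\frac{h_x-h_y}{g(I_{xy})}\right).$$

**Lemma 3.** *Condition on the graph, the loads, $\mathcal D$, $I$ and $h$.*

*(a) The probability of a forest $T$ is proportional to $\prod_{x\to y\in T}r_{xy}$.*

*(b) Given $T$ as well, the weights of the links outside $T$ are independent, each with density $p$ conditioned on its window.*

*(c) If $\mathcal W_e$ meets $[1/A,A]$, then $|g(I_{xy})|P_e\ge c_A>0$ for both arcs of $e$.*

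*Proof.* Up to null sets, a given triple $(I,h,T)$ is the solution exactly when $w_{xy}=(h_x-h_y)/g(I_{xy})$ on $T$ and $w_e\in\mathcal W_e$ off $T$. For fixed $I$ and $T$, the map from $h$ to the weights on $T$ is triangular, with Jacobian $\prod_T|g(I_{xy})|^{-1}$.

Integrating out the other weights, the joint density of $(I,h,T)$ is $\prod_eP_e\prod_Tr_{xy}$. The first product does not depend on $T$. This proves (a) and (b).

For (c), orient $e$ so that $d=h_x-h_y\ge0$, and put $i=I_{xy}\ge0$. If $i=0$, the window contains $[A,\infty)$ and $|g|=1$ on both arcs.

If $i\ge1$, the window is $[d/g(i),d/g(i-1)]$, and $g(i)/g(i-1)\le Q:=\gamma2^{\gamma-1}$. So the window lies in $[1/(QA),QA]$, where $p$ is bounded below. Its length is at least $2/(Ag(i))$. The two arcs have $|g|=g(i)$ and $|g|=g(i-1)\ge g(i)/Q$, and (c) follows. ∎

By (a), Wilson's algorithm generates $T$ [10]. Consider the Markov chain that moves from $x$ to $y$ with probability proportional to $r_{xy}$. Start with the forest $\mathcal D$. Repeatedly run the chain from a new node until it meets the current forest, and add the loop erasure of the run. The starting nodes may be chosen adaptively.

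### B. Marginal costs on connected sets

We use two families of connected node sets:

- $\mathcal A_u$, the sets containing a given node $u$ of a fixed graph;
- $\mathcal A_\circ$, the sets containing a cycle, in the random regular graph with broken links.

Both are closed under connected enlargement. Let $\partial W$ be the set of outside neighbors of $W$. For either family and every $q\in(0,1)$,

$$\mathbb E\sum_{W\in\mathcal A,\ |W|=n}q^n(1-q)^{|\partial W|}\le Cn .\tag{7}$$

Indeed, the left side is the expected number of clusters of size $n$ that belong to $\mathcal A$, in site percolation with parameter $q$. For $\mathcal A_u$ this is at most one.

For $\mathcal A_\circ$, explore the cluster of a given node in the pairing model [12]. Exploring $n$ nodes takes at most $kn$ pairings, and each hits a node already seen with probability $O(n/N)$. So the cluster has $n$ nodes and a cycle with probability $O(n^2/N)$. Conditioning on a simple graph costs a constant factor, and summing over nodes gives (7).

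Taking $q=1/2$, the expected number of sets of size $n$ is at most $Cn2^{(k+1)n}$.

We say that a property holds *for large sets* if, for either family and all $n$, it fails for some $W$ with $|W|\ge n$ with probability at most $Ce^{-n/C}$.

**Lemma 4.** *Given $r$ and $\eta>0$, there is $\pi>0$ with the following property. Suppose that, conditionally on $G$ and possibly other data, links are marked independently with probabilities at most $\pi$. Then large sets $W$ have at most $\eta|W|$ nodes within distance $r$ of a marked link.*

*Proof.* Otherwise at least $\eta n/(2k^{r+1})$ of the at most $k^{r+2}n$ links near $W$ are marked, where $n=|W|$. This has probability at most $2^{k^{r+2}n}\pi^{\eta n/(2k^{r+1})}$. Sum over $W$. ∎

Given an integer $K$, call $x$ *low* if $h_x\le K$, and *high* otherwise. Call $x$ *good* if it is low and all links meeting $B(x,2K+2)$ have weights in $[\frac12,2]$.

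**Lemma 5.** *There are $K$, $\beta>0$ and $p_0>0$, depending only on $k,\gamma,\kappa,L$, such that under (W) large sets $W$ contain at least $\beta|W|$ good nodes.*

*Proof. Step 1: for some $\alpha>0$, large sets satisfy $|\partial W|+|W\cap\mathcal D|\ge\alpha|W|$.*

Take $q=1-\kappa/4$ in (7). The expected number of sets of size $n$ with $|\partial W|\le\alpha n$ is at most $Cnq^{-n}(4/\kappa)^{\alpha n}$. Each contains at most $\alpha n$ destinations with probability at most $2^{\alpha n}(1-\kappa/2)^n$. The product decays exponentially if $\alpha$ is small.

*Step 2: for some $R$, large sets have at least $\beta_0|W|$ nodes within distance $R$ of $\mathcal D$, where $\beta_0=\alpha/(2k+2)$.*

Suppose that $W$ fails, and let $W_0$ be its nodes at distance more than $R$ from $\mathcal D$. Put $S_r=W\cup B(W_0,r)$. For $r<R$, the destinations in $S_r$ lie in $W\setminus W_0$. Every node of $\partial S_r$ is in $S_{r+1}$ or is adjacent to $W\setminus W_0$. Step 1 therefore gives

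$$\alpha|S_r|\le|S_{r+1}|-|S_r|+(k+1)\beta_0|W|,$$

so $|S_{r+1}|\ge(1+\alpha/2)|S_r|$. Thus $B(W_0,R)$ has at least $((1+\alpha/2)^R-1)|W|$ nodes and no destination. The expected number of pairs $(W,W_0)$ with $|W|=n$ is at most $Cn2^{(k+2)n}$. A union bound finishes this step when $R$ is large.

Call $x$ *served* if it is within distance $R$ of $\mathcal D$ and all links meeting $B(x,R)$ have weights in $[\frac12,2]$. By Lemma 4, if $p_0$ is small, large sets have at least $\beta_0|W|/2$ served nodes. Put $m=k^{R+2}$ and $J_0=4m^2L/\beta_0$.

*Step 3: if $K$ is large and $x$ is high and served, some link meeting $B(x,R)$ carries more than $J_0$ vehicles from a high node to a low node.*

Suppose not. Take a shortest path $x=x_0,x_1,\dots$ to $\mathcal D$, and put $d_i=(K-h_{x_i})^+$. Then $d_0=0$.

If $x_i$ is high, (4) gives $d_{i+1}\le2\gamma(J_0+1)^{\gamma-1}$. If $x_i$ is low, it receives at most $J_0$ from each high neighbor and, by (4), at most $2d_i$ from each low neighbor. This bounds its outflow, so

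$$d_{i+1}\le d_i+2\gamma\big(1+L+k(J_0+2d_i)\big)^{\gamma-1}.$$

After at most $R$ steps, $d_i$ is bounded independently of $K$. But it equals $K$ at the destination, a contradiction for large $K$.

*Step 4: large sets have at least $\beta_0|W|/4$ low nodes.*

Let $W^*$ be the smallest superset of $W$ with two properties. With each high node it contains that node's high neighbors. With each high served node $x$ it contains $B(x,R+1)$. The set $W^*$ is connected.

Let $S$ be the high nodes of $W^*$, and $Z$ the served nodes of $S$. Every link leaving $S$ goes to a low node and so carries a nonnegative flow. These flows add up to at most $L|W^*|$. Each node of $Z$ yields such a link by Step 3, and each link arises from at most $m$ nodes. Hence $|Z|\le mL|W^*|/J_0$.

Every served node of $W^*$ is a low node of $W$ or lies in $B(Z,R+1)$. Therefore

$$\tfrac12\beta_0|W^*|\le\#\{\text{low nodes of }W\}+m|Z|\le\#\{\text{low nodes of }W\}+\tfrac14\beta_0|W^*| .$$

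Finally, apply Lemma 4 with $r=2K+2$, decreasing $p_0$. This proves the lemma with $\beta=\beta_0/8$. ∎

**Lemma 6.** *For every node $u$ and all $n\ge1$, $\Pr(h_u>Cn^{\gamma+1})\le Ce^{-n/C}$.*

*Proof.* Except with this probability, the component $S$ of high nodes containing $u$ has fewer than $n$ nodes, and all links meeting $B(u,n)$ have weight at most $Cn$. Traffic runs downhill, so none enters $S$ and none circulates. Each link meeting $S$ thus carries at most $Ln$ vehicles. Sum (4) along a path in $S$ from $u$ to a low neighbor of $S$. ∎

### C. The slack of long paths

**Lemma 7.** *There is $\eta>0$ such that, for every node $u$, the expected number of paths from $u$ with $\ell$ arcs and at most $\eta\ell$ jumps is at most $Ce^{-\ell/C}$.*

*Proof.* Condition as in Lemma 3. Let $Y$ be the set of nodes from which the chain reaches $\mathcal D$ within $2K$ steps with probability at least $\varepsilon$.

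For a suitable constant $\varepsilon>0$, every good node is in $Y$. Indeed, (5) gives a descending path from it to $\mathcal D$ with at most $2K$ arcs. Each arc has a drop in $[\frac12,K]$ and a flow in $[0,2K]$, so its rate $r_{xy}$ is bounded below. All competing rates are bounded above by Lemma 3(c).

Therefore, except with probability $Ce^{-\ell/C}$, every set in $\mathcal A_u$ with more than $\ell$ nodes has a fraction at least $\beta$ in $Y$. This event is determined by the conditioning. Assume that it holds.

Given $T$, a path from $u$ is determined by the positions and directions of its jumps. There are at most $\sum_{j\le\eta\ell}\binom\ell jk^j$ such instructions. Fix one, and follow it while generating $T$ by Wilson's algorithm, with one run from $u$ and one after each jump.

If the instruction produces a path, the nodes visited by the runs form a connected set containing that path. So the runs visit $Y$ at least $\beta\ell$ times.

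After each visit to $Y$, a run ends within $2K$ steps with probability at least $\varepsilon$. Hence there is $\theta>0$ such that, given the earlier runs, the number $V$ of visits in one run satisfies $\mathbb Ee^{\theta V}\le2$. The instruction therefore produces a path with probability at most

$$Ce^{-\ell/C}+2^{\eta\ell+1}e^{-\theta\beta\ell}.$$

The constants $C,\theta,\beta$ do not depend on $\eta$. Sum over the instructions and take $\eta$ small. ∎

**Lemma 8.** *The probability that a given link carries a jump of slack at most $\delta$ tends to zero uniformly as $\delta\to0$. For every $\eta>0$ there is $\delta>0$ such that, in large sets $W$, at most $\eta|W|$ nodes are tails of such jumps.*

*Proof.* Choose $A$ large and $\delta<2/A$. First mark the links with $w\notin[1/A,A]$. The reverse of an arc of $T$ has slack at least $2w$, so it has slack at most $\delta$ only if its link is marked.

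Next mark the links outside $T$ whose window meets $[1/A,A]$ and which have an arc of slack at most $\delta$. By Lemma 3(b,c), these marks are conditionally independent, with probabilities at most $2\delta\|p\|_\infty/c_A$. This proves the first claim. For the second, apply Lemma 4 to both markings. ∎

A path with more than $\eta\ell$ jumps, at most $\eta\ell/2$ of which have slack at most $\delta$, has slack at least $\eta\delta\ell/2$. Lemmas 7 and 8 thus give the following.

**Proposition 9.** *There is $a>0$ such that, for every node $u$, except with probability $Ce^{-n/C}$, every path from $u$ with $\ell\ge n$ arcs has slack at least $a\ell$.*

## V. RESULTS

From now on $K$ and $\beta$ are the constants of Lemma 5 for $L=1$, and $J=2kK$. We take $p_0$ small enough for Sec. IV to apply with both $L=1$ and $L=1+J$.

### A. Random regular graphs

**Theorem 1.** *Let $G_0$ be a random $k$-regular graph with $k\ge3$. In the ensemble of Sec. II, with $\gamma\ge2$ and (W), the algorithm of Sec. III satisfies whp*

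$$c\log N\le\tau\le C\log N .$$

Proposition 9 allows cheap paths of logarithmic length, and $G_0$ has polynomially many cycles of that length. We must show that the cheap paths do not close up.

**Lemma 10.** *There is $a'>0$ such that, except with probability $Ce^{-n/C}+o(1)$, every cycle with $\ell\ge n$ arcs has slack at least $a'\ell$.*

*Proof.* Let $\eta>0$ be small. By Lemma 8 for $\mathcal A_\circ$, it suffices to exclude cycles with $\ell\ge n$ arcs and at most $\eta\ell$ jumps. By Lemma 5 for $\mathcal A_\circ$, we may assume that each has at least $\beta\ell$ good nodes.

*Finding an arc to cut.* Call an arc $x\to y$ of $T$ *tame* if

$$0\le I_{xy}\le J,\qquad h_y\le K,\qquad w_{xy}\in[\tfrac12,2].$$

If $(2K+2)\eta<\beta$, the cycle has a good node $v$ such that the arc leaving $v$ and the $2K+1$ arcs before it are in $T$. Among the latter, an arc with negative flow rises by at least $1/2$. Going backward from $v$, we therefore meet an arc $x\to y$ with $I_{xy}\ge0$ and $h_y\le K$.

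The node $y$ is the tail of an arc of $T$, so it is not a destination. By (4), it sends at most $2K$ vehicles along each link. Hence $I_{xy}\le J$, and the arc is tame.

Let $X_\ell$ count the pairs formed by a cycle with $\ell$ arcs and at most $\eta\ell$ jumps, and a tame arc on it. Let $\mathcal E$ be the event that at least $\kappa^2(1-b)N$ working links join two destinations. It holds whp by Chebyshev's inequality. We will show that

$$\mathbb E[X_\ell\mathbf 1_{\mathcal E}]\le Ce^{-\ell/C},\tag{8}$$

which proves the lemma.

*The switching.* Fix such a pair, with tame arc $x\to y$ and flow $i=I_{xy}$. Choose a working link $zz'$ between destinations that is not on the cycle and has no end equal or adjacent in $G_0$ to $x$ or $y$. Links between destinations on the cycle are jumps. So on $\mathcal E$, for small $\eta$, there are at least $cN$ choices.

Replace $xy$ and $zz'$ by working links $xz$ and $yz'$. The resulting regular graph, with its broken links, has the same probability as the original one. Form a new instance from it by deleting $yz'$, adding $i$ vehicles at $y$, and giving $xz$ the weight

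$$w^*=w_{xy}+h_y/g(i)=h_x/g(i).$$

Send $i$ vehicles along $xz$, keep all other flows and all of $h$, and replace $x\to y$ by $x\to z$ in $T$. Conservation and (3) still hold, and $x\to z$ has zero slack. So this is the solution of the new instance. In it, the rest of the cycle is a path from $y$ to $x$ with $\ell-1$ arcs and at most $\eta\ell$ jumps.

*Comparing probabilities.* Fix all discrete choices, including $i$, and all weights except $w_{xy}$. The flows on the other links are then determined. So is $h_y$, because the path of $T$ from $y$ does not use the link $xy$. Hence $w_{xy}\mapsto w^*$ is a translation. Both values lie in $[\frac12,K+2]$, so $p(w_{xy})\le Cp(w^*)$. The weight of $zz'$ plays no role and integrates to one.

The switched graph, the arc $y\to z'$, the number $i$, the path and the neighbor $z$ of its endpoint together determine the original choices. The new instance is defined by the first three of these, without reference to $x$. Lemma 7, with $L=1+J$, applies to each such instance if $\eta$ is small. Summing over the at most $kN$ arcs $y\to z'$, over $i$ and over $z$ gives

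$$cN\,\mathbb E[X_\ell\mathbf 1_{\mathcal E}]\le C\cdot kN\cdot(J+1)\cdot k\cdot e^{-\ell/C}.$$

This is (8). ∎

*Proof of the upper bound.* By Proposition 9, Lemma 5 and a union bound over nodes, the following holds whp.

(i) Every path of slack at most $K$, and every connected set of high nodes, has at most $C\log N$ nodes.

Fix $\epsilon>0$. By Lemmas 10 and 5, there is $n$ such that the following holds with probability at least $1-\epsilon-o(1)$.

(ii) Every cycle of slack at most $K$, and every connected set of high nodes containing a cycle, has at most $n$ nodes.

Let $X$ be the set of nodes within distance $n$ of a cycle of length at most $n$. Its expected size is bounded as $N\to\infty$ [12]. Condition on $G$, and apply Lemmas 6 and 8 and Proposition 9 to the nodes of $X$. There are $H,\delta,n'$, depending on $\epsilon$ but not on $N$, such that the following holds with probability at least $1-\epsilon$.

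(iii) On $X$ we have $h\le H$. Every cycle of length at most $n$ has slack at least $\delta$. Every path from $X$ of slack at most $K$ has at most $n'$ arcs.

Suppose that an estimate is wrong at time $t$, and take the walk from Lemma 1. Split it at its last low node, if it has one. The first part has slack at most $K$.

Cut the first part into blocks, ending a block as soon as it repeats a node. Since the walk does not backtrack, each completed block closes a cycle. By (ii) and (iii), this cycle has length at most $n$ and slack at least $\delta$. So at most $K/\delta$ blocks are completed, and every block after the first starts in $X$. The first part therefore has at most $C\log N+(n'+1)K/\delta$ arcs.

The remaining nodes of the walk are high. If they are distinct, there are at most $C\log N$ of them. Otherwise, by (ii), they form a set of at most $n$ nodes contained in $X$. The whole walk then has slack at most $H$. Cutting into blocks again bounds the length of this part by $n(H/\delta+1)$.

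Thus $\tau\le C\log N+C_\epsilon$ with probability at least $1-2\epsilon-o(1)$, where $C$ does not depend on $\epsilon$. ∎

*Proof of the lower bound.* Whp $G_0$ is connected [12]. For $m=\lfloor c'\log N\rfloor$ with $c'$ small, it then contains $\sqrt N$ geodesics $y_0,x_1,y_1,\dots,x_m,y_m$ with disjoint neighborhoods. On one of them, select a link leaving the path at each $y_i$ and call it an exit. Consider the following event.

- All links meeting the path work. The path has no destination, and all its outside neighbors are destinations.
- Each $x_i$ holds a vehicle, and $y_1,\dots,y_m$ hold none.
- There are numbers $\phi_{x_i}\in[3,4]$ and $\phi_{y_i}\in[1,2]$ such that each path link $xy$ has weight $\phi_x-\phi_y$, and the exit of $y_m$ has weight $\phi_{y_m}$.
- The other exits have weights in $[0.7,0.9]$. All remaining links meeting the path have weights above $5$.

The map from $\phi$ to the weights in the third item has unit Jacobian. So the event has probability at least $c^m$.

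If $y_0$ is empty, send each $x_i$ through the exit of $y_{i-1}$. If $y_0$ holds a vehicle, let it use its own exit, and send each $x_i$ through the exit of $y_i$. In both cases $\phi$ satisfies (3), so these flows are optimal. They differ on the exit of $y_m$.

Before time $2m$, the estimates on that exit do not depend on the load of $y_0$. They are therefore wrong for one of its two values. The paths behave independently, and $c^m\sqrt N\to\infty$ for small $c'$. Hence $\tau\ge2m$ whp. ∎

### B. Square lattices

**Theorem 2.** *Let $G_0$ be the square lattice, with $k=4$. In the ensemble of Sec. II, with $\gamma\ge2$ and (W), the algorithm of Sec. III satisfies whp*

$$\sqrt N/\log N\le\tau\le\sqrt N\,(\log N)^C .$$

For the upper bound we use a second potential. Let $h^-_y$ be the maximum of minus the cost of a path ending at $y$, with the trivial path allowed. This is a potential, and $0\le h^-\le h$. Call its slack the *lower slack*.

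For each $y$ with $h^-_y>0$, choose the last arc of a maximizing path and call it the *parent arc* of $y$. Parent arcs have zero lower slack. Closed walks have positive slack, so following parent arcs backward always leads to a node with $h^-=0$.

Given $\delta>0$, a *near tie* is an arc of lower slack less than $\delta$ that is not a parent arc.

**Lemma 11.** *Suppose that all weights are at least $\delta$ and that $h\le H$. Suppose also that every path of lower slack less than $\delta$ has fewer than $\ell$ arcs, and that no ball of radius $5\ell$ contains two near ties. Then $\tau\le C\ell(1+H/\delta)$.*

*Proof.* Work on a computation tree of depth $t$, with $\psi=h^--\tilde h\le H$.

*Claim. If a node $v$ at depth less than $t-5\ell$ has $\psi_v=d>0$, then some node within distance $5\ell$ of $v$ has $\psi\ge d+\delta$.*

Suppose not, and call a node in this region *active* if $\psi\ge d$. Active nodes are not free, since $\psi=0$ at copies of destinations. We make two observations.

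(A) Let $x$ be active and within $2\ell$ of $v$. Lift the chain of parent arcs ending at $x$. It has fewer than $\ell$ arcs and starts where $\psi\le0$. So $\psi$ increases across one of its arcs whose head is active. That arc has zero lower slack, so by (6) it is a surplus arc.

(B) Take a surplus arc leaving an active node $y$ within $3\ell$ of $v$. By (6) and conservation, it extends to a surplus path of $\ell$ arcs through active nodes. This path has lower slack less than $\delta$, so its projection uses only parent arcs and near ties.

The projection cannot consist of $\ell$ parent arcs. It therefore contains the unique near tie $u\to u'$ of the ball. Let $Q$ be the chain of parent arcs ending at $u$, followed by $u\to u'$. Then $y$ projects to the tail of an arc of $Q$, and the given surplus arc projects to that arc. In particular, only one surplus arc can leave $y$.

Now apply (A) at $v$ and follow the surplus forward. By (B), it passes through a copy of $u\to u'$. The head $v'$ of this copy is active and within $2\ell$ of $v$. Surplus must leave $v'$, so (B) shows that $u'$ lies on the chain of parent arcs ending at $u$.

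Apply (A) at $v'$. Surplus enters an active node on the lifted parent chain of $v'$. By (B) and conservation, it continues along that chain into $v'$.

Thus $v'$ receives surplus through its parent arc and through the near tie, and these are different arcs. Both units leave through the single arc allowed by (B). By (6), $\psi$ rises across that arc by at least $2w\ge2\delta$. This contradiction proves the claim.

If an estimate at time $t>\ell$ is wrong, take the surplus path of Lemma 1. It starts with $\psi\ge0$. Any $\ell$ consecutive arcs of it have positive lower slack, because they project to a path with $\ell$ arcs or contain a cycle. So $\psi>0$ at some node of depth at most $\ell$. Iterating the claim and using $\psi\le H$ bounds $t$. ∎

*Proof of the upper bound.* By Lemma 6, whp $h\le H:=(\log N)^C$ everywhere. The slack of a path exceeds its lower slack by at most $H$. By Proposition 9, the hypothesis on paths in Lemma 11 therefore holds whp for every $\delta\le1$, with an integer $\ell=O(H+\log N)$.

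Put $\delta=N^{-1/2}/(\ell\log^2N)$. By (W), whp all weights are at least $\delta$. The two slacks of a link then add up to at least $2\delta$. So a link carries at most one near tie, and if it does, it carries no parent arc.

Consider two arcs on distinct links $e,f$. Fix the other weights and the flows $i,j$ on these arcs. On the event that both arcs are near ties, the remaining flows are determined. So is $h^-$, which can be computed from paths avoiding $e$ and $f$. Hence $w_e$ and $w_f$ are confined to fixed intervals of lengths $\delta/|g(i)|$ and $\delta/|g(j)|$.

Since $|i|,|j|\le N$ and $|g(i)|\ge\max(1,|i|)$, the event has probability at most $C\delta^2\log^2N$. There are $O(N\ell^2)$ pairs of arcs within distance $10\ell$ in the lattice. So whp no ball of radius $5\ell$ contains two near ties, and Lemma 11 applies. ∎

*Proof of the lower bound.* Put $t=\lceil\sqrt N/\log N\rceil$ and $\delta=1/(2t)$. Take a $3\times3$ block. Let $X$ consist of its corners and center, and $Y$ of its four side midpoints.

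The *core* consists of the eight perimeter links and the two links joining the center to a pair of opposite midpoints. The *exits* are the four links leaving the block from $Y$. Consider the following event.

- All links meeting the block work. The block has no destination, and all its outside neighbors are destinations.
- The nodes of $X$ hold vehicles, and those of $Y$ do not.
- There are numbers $\phi\in[3,4]$ on $X$ and $\phi\in[1,2]$ on $Y$ with $|w_{xy}-\phi_x+\phi_y|\le\delta$ on every core link, for $x\in X$ and $y\in Y$.
- Exits have weights in $[0.9,1]$. All other links meeting the block have weights at least $5$.

The core has nine nodes and ten links. Weights within $0.01$ of $2$ on a spanning tree of the core determine a suitable $\phi$, and only two further weights need tuning. So the event has probability at least $c\delta^2$. Since $N\delta^2\to\infty$, whp it occurs in one of $cN$ well-separated blocks.

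Consider the computation tree of a link leaving that block from a node $v$. Every node of $X$ has at least two core links. We can thus define $F$ by letting each non-free copy of such a node send its vehicle along a core link to a child. That child, unless it is free, passes the vehicle to its exit.

Put $\phi=0$ at destinations. On every outward arc $y\to y'$,

$$w_{yy'}\,g(F_{yy'}-1)\le\phi_y-\phi_{y'}+\delta .$$

Indeed, the left side is at most $w$ on exits and on core arcs from $X$ to $Y$, and equals $-w$ on all other arcs.

By Lemma 2, a positive estimate $j$ satisfies $w\,g(j-1)\le\phi_v+\frac12$. Since $g(1)\ge3$, the estimates are at most one on the four exits, and at most zero on the other outgoing links. But five vehicles must leave the block. So some estimate at time $t$ is wrong. ∎

### C. A single destination

The next bound needs no randomness and includes the case $w\equiv1$ of Ref. [2].

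**Theorem 3.** *Let $G$ be connected, with degrees between $3$ and $k$ and one destination. Let $M$ other nodes hold one vehicle each, and let all weights lie in $[w_{\min},w_{\max}]$. If*

$$t<\frac{w_{\min}}{w_{\max}}\Big(\frac Mk\Big)^{\gamma-1},$$

*then the estimates of the algorithm of Sec. III at time $t$ do not form a feasible flow.*

*Proof.* Take the computation tree of a link into the destination. Every non-free node has at least two children. So it can pass its own vehicle and the at most one that it receives to different children. This gives a feasible flow $F$ that is at most one on all outward arcs.

By Lemma 2, a positive estimate $j$ satisfies $w_{\min}j^{\gamma-1}\le tw_{\max}$. Hence $j<M/k$, and the estimates deliver fewer than $M$ vehicles to the destination. ∎

## VI. CONCLUSION

For $\gamma\ge2$, weakly random weights and a positive density of destinations, we found the convergence time of the cavity algorithm on two topologies. On random regular graphs it is logarithmic, because long detours are expensive and the cheap ones almost never close into loops. On the square lattice it is $N^{1/2}$ up to logarithms, and is set by the closest pair of near ties.

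These results count parallel sweeps from the stated initial messages, and the constants in the proofs are far from realistic values. We have not treated $1<\gamma<2$, warm starts, or the truncated range of $\Delta I$ used in Ref. [2]. For a single destination we have proved only a lower bound.
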